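# Stable Model Order Reduction from a Finite Segment of Unit Sample Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

Megretski showed that $n+1$ samples of a scalar unit sample response can be fitted optimally, in the maximum norm of the discrete Fourier transform, by a stable model of order $m$ plus an auxiliary anti-stable term. The stable model alone has no error guarantee. This paper removes the auxiliary term. For the same norm, and any level $\gamma$ above the optimal error of stable models of order $m$, an algorithm returns a stable model of order $O(m\varepsilon^{-2}\log(1/\varepsilon))$ with error at most $(1+\varepsilon)\gamma$. It takes polynomial time in real arithmetic with standard optimization and root finding subroutines. No bound on gain, damping or pole separation is assumed.

For every family of norms within a factor $2^{\mathrm{poly}(n)}$ of the maximum norm, the stable problem is shown to be NP-hard to approximate within $2^{\mathrm{poly}(n)}$, even when $m+m^\beta$ states are allowed for a fixed $\beta<1$. If stability is weakened to the absence of poles on a real segment, one such family admits exact optimization at order $m$.

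**Key Words:** stable model reduction, finite horizon, semidefinite programming, NP-hardness.

## 1 Introduction

This section describes the problem and places the results among the existing approaches.

### Fitting a stable model to a finite record

A record $h=(h_0,\dots,h_n)$ of a lightly damped response often ends long before the response has decayed. One would like to reproduce it by a stable system of order $m\ll n$. Hankel model reduction does not apply, since it needs the rest of the response. Megretski [1] remarked that he knew of no norm on finite sequences for which this problem can be solved in polynomial time.

### The relaxation with an anti-stable term

The main theorem of [1] solves a substitute problem. The error is measured by the largest modulus of its discrete Fourier transform. The approximation has the form $\hat h+v$, where $\hat h$ is stable of order $m$ and $v$ has the mirror image poles. Optimization over these sums, which have up to $2m$ states, is quasi-convex. The same parameterization is used for frequency response data in [2].

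The reduced model is obtained by discarding $v$, and this can destroy the fit. Take $m=1$ and $h_t=(\rho^t+\rho^{-t})/2$ with $0<\rho<1$. The relaxed cost is zero at $\hat h_t=\rho^t/2$, whose true error is at least $(n+1)/2$. The error of the stable model $\rho^t$, however, tends to zero as $\rho\to1$.

### Other finite horizon methods

Time-limited balanced truncation has error bounds but may lose stability [3]. Time-limited $H_2$ methods rely on first order optimality conditions [4]. The algorithm of [5] enforces stability in rational fitting. None of these appears to bound error and order in terms of the best stable model.

For sums of $m$ undamped exponentials with $L^2$ noise, Cai, Chen, Shao and Wang [6] give a fast reconstruction in a wavelet type basis. Their reconstruction by $m$ exponentials takes time exponential in $m$.

### Known hardness results

Exact scalar $H_\infty$ model reduction on the infinite horizon was recently shown to be NP-hard [7]. So was static output feedback stabilization [8, 9, 10]. The reduction below shares a device with Barkai and Shames [10]: frequency separated blocks, each stable only near two values of a gain. The result here concerns finite records, covers all norms of at most exponential distortion, and allows both exponential loss of accuracy and extra states.

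### Removing the anti-stable term

Theorem 1 below converts the relaxed solution into a stable model with nearly optimal true error. For fixed accuracy, the order grows by a constant factor, independent of $n$ and of the data.

The difficulty is that the error of a good stable model is controlled only at roots of unity, and can be enormous between them. The algorithm searches for a low order weight which suppresses the unstable poles but is not small at most roots of unity. Wolff's theorem on ideals of $H^\infty$ reduces this search to $O(m)$ pointwise conditions, which form a covering problem. Theorems 2 and 3 then address the question about norms raised in [1].

## 2 Main Results

This section defines the problem, states three theorems, and proves them.

### The stable model reduction problem

Transfer functions are written as $G(z)=\sum_{t\ge0}g_tz^t$, so $z$ is the reciprocal of the variable used in [1]. The *order* of a rational function is its degree. It is *stable* if it has no poles in $|z|\le1$. Put
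$$N=n+1,\qquad [G]=(g_0,\dots,g_n),\qquad \mathcal Z=\{\zeta:\zeta^N=1\}.$$
The norm of [1] and the optimal error are
$$\|y\|_{n,\infty}=\max_{\zeta\in\mathcal Z}\Big|\sum_{t=0}^ny_t\zeta^t\Big|,\qquad
\gamma_m(h)=\inf_G\|h-[G]\|_{n,\infty},$$
where $G$ ranges over real stable functions of order at most $m$.

For the algorithms, *polynomial time* means polynomially many operations with real numbers and calls to standard routines on problems of polynomial size. The routines are semidefinite programming, polynomial root finding, and minimization of a rational function of two real variables over a disk with some disks removed. As in [1], rounding errors are not analyzed. NP-hardness has its usual meaning.

### Near optimal stable models

**Theorem 1** *There are an absolute constant $C$ and a deterministic polynomial time algorithm which, given $h\in\mathbf R^{n+1}$, $m\ge1$, $\varepsilon\in(0,1/2]$ and $\gamma>\gamma_m(h)$, returns a real stable $G$ with*
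$$\operatorname{order}G\le Cm\,\varepsilon^{-2}\log(1/\varepsilon),\qquad \|h-[G]\|_{n,\infty}\le(1+\varepsilon)\gamma .$$

Both conclusions can be checked, so a suitable $\gamma$ can be found by bisection. The constant produced by the proof is large.

### Models of order close to m

Extra states cannot be avoided by choosing a better norm.

**Theorem 2** *Fix integers $s\ge1$, $k\ge2$ and a number $\beta\in(0,1)$. For each $n\ge2$ let a norm on $\mathbf R^{n+1}$ satisfy*
$$2^{-n^s}\max_t|y_t|\le\|y\|\le2^{n^s}\max_t|y_t|.\tag{1}$$
*Given $m$, a rational $h\in\mathbf R^{n+1}$ with $n=m^k$, and a rational $\gamma>0$, it is NP-hard to distinguish between the following cases:*

*(a) some real stable $G$ of order at most $m$ has $\|h-[G]\|\le\gamma$;*

*(b) every real stable $G$ of order at most $m+m^\beta$ has $\|h-[G]\|>2^{n^s}\gamma$.*

Condition (1) holds, with a suitable $s$, for $\|\cdot\|_{n,\infty}$ and all $l^p$ norms. The range of orders between Theorems 1 and 2 remains open. The next statement shows that Theorem 2 depends on the stability constraint.

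**Theorem 3** *For every rational $\rho\in(0,1]$ there are explicit norms, satisfying (1) for some $s$, with the following property. Minimization of $\|h-[G]\|$ over real $G$ of order at most $m$ without poles in $[0,\rho]$ is equivalent to a quasi-convex problem whose level sets are given by linear matrix inequalities of polynomial size.*

This class contains every real stable model of order $m$, and no auxiliary term is used. The norms are badly conditioned, and the optimal model need not be stable.

### Passing to samples, and proof of Theorem 3

The following statement extends Theorem 2 of [1], which is the case $\omega(z)=1-z^N$.

Let $\omega$ be a polynomial of degree $N$ with $\omega(0)=1$ and distinct zeros $x_0,\dots,x_n$. For $y\in\mathbf C^N$, let $Y$ be the remainder of $\omega(z)\sum y_tz^t$ modulo $z^N$, and put $(Ty)_j=x_j^{-N}Y(x_j)$. The map $T$ is invertible.

**Theorem 4** *Let $q$ have degree at most $m$, and vanish neither at $0$ nor at any $x_j$. There is a linear bijection $p\mapsto r$ of the polynomials of degree at most $m$ such that $(T[p/q])_j=r(x_j)/q(x_j)$. It is real when $\omega$ and $q$ are real.*

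**Proof.** For $y=[p/q]$, the polynomial $qY-\omega p$ is divisible by $z^N$ and has degree at most $N+m$. Write it as $z^Nr$ and evaluate at $x_j$. If $r=0$, then $Y$ vanishes at $N$ points, so $Y=0$ and $p=0$. ∎

To prove Theorem 3, take $x_j=\rho(j+1)/N$ and $\|y\|=\max_j|(Ty)_j|$. The entries of $T$ and $T^{-1}$ have polynomial bit length, which gives (1). By Theorem 4, the problem is to minimize $\gamma$ over real $q,r$ of degree at most $m$ subject to
$$|r(x_j)-(Th)_jq(x_j)|\le\gamma q(x_j)\quad\forall j,\qquad q>0\text{ on }[0,\rho],\qquad q(0)=1 .$$
This is a classical rational Chebyshev problem. Positivity on a segment has a semidefinite description by the Markov–Lukács theorem. ∎

### Proof of Theorem 1

Put $f(\zeta)=\sum h_t\zeta^t$. By Theorem 4 with $\omega=1-z^N$, fitting $h$ by stable models is equivalent to fitting $f$ uniformly on $\mathcal Z$ by stable functions with the same order bound. Complex coefficients may be used, since replacing $G(z)$ by $(G(z)+\overline{G(\bar z)})/2$ at the end at most doubles the order and does not increase the error.

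A value at one point $\zeta\in\mathcal Z$ can be changed at will, with arbitrarily small effect on the other points, by adding a multiple of $\eta/(1+\eta-z/\zeta)$ with small $\eta>0$. This costs one state and will be called *patching*.

Below, $c,C$ are positive absolute constants which may change from line to line. The open unit disk is $\mathbf D$, its boundary is $\mathbf T$, and $D(y,r)$ is a closed disk. For $x\in\mathbf D$ put $\delta_x=1-|x|$ and $y_x=x/|x|$, with $y_0=1$. Let $P_x[\cdot]$ be the Poisson integral at $x$. A *pair* is an element $(\zeta,k)$ of $\mathcal Z\times\{1,\dots,2N\}$. Define
$$A_{\zeta,k}(x,L)=\min\Big\{1,\frac{k^2\delta_x}{NL|x-\zeta|^2}\Big\},\qquad
d_x(g)^2=\inf_{\chi\in H^2}P_x[|g-\chi|^2].$$

**Test points.** Let $g$ be rational without poles on $\mathbf T$. Let $B$ be the Blaschke product whose zeros are the poles of $g$ in $\mathbf D$. The space
$$\mathcal M=\{(\varphi,\chi)\in H^2\oplus H^2:\ \chi/B-g\varphi\in H^2\}$$
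is shift invariant and is defined by $\deg B$ interpolation conditions. By the Beurling–Lax theorem, $\mathcal M=\Theta(H^2\oplus H^2)$ for a rational inner $2\times2$ matrix $\Theta$.

Let $\theta=(\theta_1,\theta_2)$ be the first row of $\Theta$, and let $V=\|\theta\|$. This function is computable: $V(x)^2=1-(1-|x|^2)\sum|e_j(x)|^2$, where $e_j$ are the first components of an orthonormal basis of $\mathcal M^\perp$. Writing $(\varphi,\chi)=\Theta U$ and using subharmonicity of $\|U\|^2$ gives
$$|\varphi(x)|^2\le V(x)^2P_x[|\varphi|^2+|\chi|^2]\quad\text{for }(\varphi,\chi)\in\mathcal M.\tag{2}$$
Applied to $(B,0)$, and to $(1,B(g-\chi))$ with $\chi\in H^2$, this yields
$$|B|\le V\le1,\qquad V(x)^{-2}\le1+d_x(g)^2.\tag{3}$$

Choose *test points* successively. Each one minimizes $V$ outside the open pseudohyperbolic disks of radius $1/2$ around the earlier ones. Stop when the minimum exceeds $e^{-3}$. Let $X$ be the resulting set, and put $L_x=-\log V(x)\ge3$.

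The pseudohyperbolic disks of radius $1/4$ around the test points are disjoint, and $|B|\le1/2$ on them by (3) and the Schwarz–Pick lemma. Hardy's inequality for $1-|B|$ therefore gives
$$|X|\le C\int_{\mathbf D}\frac{(1-|B|)^2}{(1-|z|)^2}\le C\int_{\mathbf D}|B'|^2\le C\operatorname{order}g.\tag{4}$$

If $V(z)\le e^{-3}$, the first removed disk containing $z$ has a center $x$ with $V(x)\le V(z)$. By Harnack's inequality, for harmonic $u\ge0$,
$$u(x)\ge L_x\text{ for all }x\in X\quad\Longrightarrow\quad-\log V\le3+3u\text{ in }\mathbf D.\tag{5}$$

Call $x\in X$ *heavy* if $L_x\ge N\delta_x$, and *light* otherwise. For heavy $x$ put
$$r_x=\min\{1,L_x/N\},\qquad K_x(\lambda)=\log^+\frac{24r_x}{\delta_x+|y_x-\lambda|}.$$

**Theorem 5** *Let $g$ have order at most $M$ and no poles on $\mathbf T$. Assume:*

*(H) some measure $\nu\ge0$ on $\{y_x:x\text{ heavy}\}$, of mass at most $M$, satisfies $\int K_x\,d\nu\ge L_x$ for all heavy $x$;*

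*(L) some weights $\xi_{\zeta,k}\ge0$ with $\sum k\xi_{\zeta,k}\le M$ satisfy $\sum\xi_{\zeta,k}A_{\zeta,k}(x,L_x)\ge1$ for all light $x$.*

*Then a stable $G$ of order at most $CM$, with $|G-g|\le C$ on $\mathcal Z$, can be computed from $g$ in polynomial time.*

**Proof.** *Filters.* Fix a positive $\eta\le1/N$ not exceeding any $\delta_x$, $x\in X$. A *filter* consists of a center $\zeta\in\mathbf T$, a radius $\rho$, and a nonempty multiset of at most $N\rho$ points $\lambda\in\mathbf T\cap D(\zeta,\rho)$. Its *cost* is $N\rho$. Put
$$\Phi(z)=\prod_\lambda\frac{6\rho}{z-(1+\eta)\lambda}.$$
Spectral factorization gives a stable $W$ of order at most $N\rho$, without zeros in $|z|\le1$, such that $|W|^{-2}=1+|\Phi|^2$ on $\mathbf T$. By the maximum principle, $u=-\log|W|$ satisfies $u\ge\log^+|\Phi|$ in $|z|\le1$.

Every factor of $\Phi$ has modulus at least $2$ on $D(\zeta,\rho)$. For $|z-\zeta|\ge14\rho$ we have $|\Phi(z)|\le7\rho/|z-\zeta|$. Hence
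$$\sum_{z\in\mathcal Z}\min\{1,u(z)\}\le CN\rho.\tag{6}$$
We construct filters of total cost at most $CM$ such that each $x\in X$ has $u(x)\ge L_x/80$ for one of them.

*Heavy points.* Find the measure of least mass satisfying the inequalities in (H), by linear programming. Round each weight up to a positive integer. By (4), this gives a multiset $\Lambda$ of at most $CM$ points.

For heavy $x$, let $t_x$ be the largest $t$ for which $D(y_x,t)$ contains at least $Nt/48$ points of $\Lambda$. We have
$$L_x\le\sum_{\lambda\in\Lambda}K_x(\lambda)=\int_0^{24r_x}\#\{\lambda:\delta_x+|y_x-\lambda|\le t\}\,\frac{dt}t .$$
The range $t>t_x$ contributes at most $Nr_x/2\le L_x/2$. Therefore
$$\sum_{\lambda\in\Lambda}\log^+\frac{t_x}{\delta_x+|y_x-\lambda|}\ge L_x/2,\tag{7}$$
and in particular $x\in D(y_x,t_x)$.

By Vitali's greedy selection, choose disjoint disks among the $D(y_x,t_x)$ so that each of the original disks lies in the triple of a chosen one. Each triple, with all points of $\Lambda$ in it, is a filter by maximality of $t_x$. The total cost is at most $144|\Lambda|$.

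For the filter containing $D(y_x,t_x)$, all factors of $\Phi(x)$ exceed one in modulus, and $|x-(1+\eta)\lambda|\le2(\delta_x+|y_x-\lambda|)$. Thus (7) gives $u(x)\ge L_x/2$.

*Light points.* This step adapts the primal-dual method of Charikar and Panigrahy [11]. Put $s_x=(NL_x/\delta_x)^{1/2}<N$. Say that $(\zeta,k)$ *covers* $x$ if $s_x|x-\zeta|\le k$. Pairs with $k=2N$ cover all light points.

Start with $\alpha_x=0$ and maintain, for every pair,
$$\sum_{x\text{ covered by }(\zeta,k)}\alpha_x\le k.\tag{8}$$
Scan the light points by decreasing $s_x$. If no selected pair covers $x$, raise $\alpha_x$ until (8) is an equality for some pair covering $x$, and select that pair.

By (8), the sum of $\alpha_x$ over $s_x|x-\zeta|\le t$ is at most $2t$ for $t\ge1$. Hence
$$\sum_x\alpha_xA_{\zeta,k}(x,L_x)\le\int_k^\infty2t\cdot\frac{2k^2}{t^3}\,dt=4k,$$
and (L) gives $\sum\alpha_x\le4M$.

Now scan the selected pairs by decreasing $k$. Keep a pair unless it covers a point with $\alpha_x>0$ which is also covered by a pair already kept. The kept pairs satisfy $\sum k\le\sum\alpha_x\le4M$.

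Every light $x$ has a kept pair $(\zeta',k')$ with $|x-\zeta'|\le3k'/s_x$. Indeed, $x$ is covered by some $(\zeta,k)$ selected no later than the turn of $x$. If that pair was discarded, it shares a point $x'$ with $\alpha_{x'}>0$ with a kept pair having $k'\ge k$. The point $x'$ was scanned no later than the selection of $(\zeta,k)$, so $s_{x'}\ge s_x$. The triangle inequality through $\zeta$ and $x'$ proves the claim.

For each kept pair, use the filter with center $\zeta'$, radius $k'/N$, and $k'$ copies of $\zeta'$. Then $u\ge k'\log2$ on an arc of length at least $2k'/N$ lying within $4k'/s_x$ of $x$. The Poisson formula gives $u(x)\ge L_x\log2/(16\pi)\ge L_x/80$.

*The stable function.* Let $W_0$ be the product of the functions $W$ over all filters, and put $\Omega=e^{-3}W_0^{240}$. By (5), $|\Omega|\le V$. By (6), $|\Omega|\ge e^{-4}$ at all but $CM$ points of $\mathcal Z$.

Wolff's argument [12, Ch. VIII] gives an analytic $U$ with $\theta U=\Omega^4$ and $\|U\|_\infty\le C$. We recall it to show that the constant is absolute. Take
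$$U=\frac{\Omega^4\theta^*}{V^2}+v\begin{bmatrix}-\theta_2\\ \theta_1\end{bmatrix},\qquad
\bar\partial v=\kappa:=\frac{\Omega^4\,\overline{(\theta_1'\theta_2-\theta_1\theta_2')}}{V^4}.$$
Here $|\kappa|\le\|\theta'\|$ and $|\partial\kappa|\le4|\Omega'|\|\theta'\|+2\|\theta'\|^2$. Since $\Omega$ and $\theta$ are bounded by one, $(|\kappa|^2+|\partial\kappa|)\log(1/|z|)$ is the density of a Carleson measure with absolute constant. Wolff's $\bar\partial$ lemma [12, Ch. VIII, §1] states that a solution then exists with $|v|\le C$ on $\mathbf T$.

Thus $(\Omega^4,\chi)=\Theta U\in\mathcal M$ with $\|\chi\|_\infty\le C$. Membership in $\mathcal M$ imposes $\deg B$ interpolation conditions on $\chi$. Replace $\chi$ by the minimal norm solution of this Nevanlinna–Pick problem, which is computable and has order at most $\deg B$. Then
$$G=g-\frac{\chi}{B\Omega^4}$$
is stable, has order at most $CM$, and satisfies $|G-g|\le C$ at all but $CM$ points of $\mathcal Z$. Patch the remaining points. ∎

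The next statement will supply conditions (H) and (L).

**Theorem 6** *Let $R$ be stable of order at most $d$, where $1\le d\le N/60$, with $|R|<1$ on $\mathcal Z$. Put $\psi=\log^+|R|$.*

*(a) There is a measure $\sigma\ge0$ on $\mathbf C$ of mass at most $9d$ such that, whenever $x\in\mathbf D$, $N\delta_x\le L\le2\psi(x)$ and $r=\min\{1,L/N\}$,*
$$\int\log^+\frac{12r}{\delta_x+|y_x-\lambda|}\,d\sigma(\lambda)\ge cL.$$

*(b) There are pairs $(\zeta_j,k_j)$ with $\sum k_j\le Cd$ such that, whenever $1\le L\le N\delta_x$,*
$$\sum_jA_{\zeta_j,k_j}(x,L)\ge c\min\{1,P_x[\psi]/L\}.$$

**Proof.** Write $R=p/q$ in lowest terms. Then $\psi=\log\max\{|p|,|q|\}-\log|q|$ is a difference of subharmonic functions. Their Riesz measures $\nu_+,\nu_-$ have mass at most $d$.

Let $E$ be the union of the closed arcs between consecutive points of $\mathcal Z$ on which $|R|$ somewhere exceeds one. Each such arc contains two zeros of $|p|^2-|q|^2$ in its interior, so there are at most $d$ arcs. Put
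$$\sigma=\nu_++\nu_-+N\cdot(\text{arc length on }E).$$
Its mass is at most $(2+2\pi)d\le9d$.

Suppose that $y\in\mathbf T$, $r\le1$, and $D=D(y,2r)$ has $\sigma(D)\le Nr$. We claim that
$$\psi(x)\le C\sigma(D)+\int_D\log\frac{4r}{|x-\lambda|}\,d\nu_-(\lambda)\quad\text{for }x\in D(y,r).\tag{9}$$
In $D$ write $\psi=H-\mathcal G\nu_++\mathcal G\nu_-$, where $\mathcal G$ denotes the Green potential. Its kernel is at most $\log(4r/|x-\lambda|)$. The harmonic function $H$ has boundary values $\psi$, so $H\ge0$.

The set $(\mathbf T\cap D(y,r))\setminus E$ has length at least $r$. On it $\psi=0$, and hence $H\le\mathcal G\nu_+$. Averaging over this set gives a point where $H\le C\nu_+(D)$. Harnack's inequality proves (9).

For (a), take $y=y_x$ and note that $\delta_x\le r$. The integrand in (a) is at least $\log4$ on $D$. If $\sigma(D)>Nr$, then $r<1$, so $\sigma(D)>L$ and we are done. Otherwise apply (9), using $\delta_x+|y_x-\lambda|\le3|x-\lambda|$ for $|\lambda|\ge1$.

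For (b), given $y\in E$, let $t(y)$ be the largest $t$ with $\sigma(D(y,t))\ge Nt/2$. Then $1/N\le t(y)\le18d/N$. Compactness and Vitali's selection give disjoint disks $D(y_j,t(y_j))$ whose triples cover $E$.

Put $\rho_j=3t(y_j)\le1$. Then $\sum N\rho_j\le54d$, and $\sigma(D(y_j,2\rho_j))\le N\rho_j$ by maximality. Integrating (9) gives
$$\int_{\mathbf T\cap D(y_j,\rho_j)}\psi\le CN\rho_j^2 .$$
Let $\zeta_j\in\mathcal Z$ be nearest to $y_j$, and let $k_j=\lceil N\rho_j\rceil$. If $|x-y_j|\le2\rho_j$ for some $j$, then $|x-\zeta_j|\le4\rho_j$ and $A_{\zeta_j,k_j}(x,L)\ge1/16$. Otherwise
$$P_x[\psi]\le C\sum_j\frac{N\rho_j^2\delta_x}{|x-\zeta_j|^2}.$$
Either case gives (b). ∎

**A constant factor algorithm.** Let $f$ be any complex data on $\mathcal Z$. Suppose that some stable $G_*$ of order at most $m$ has $|f-G_*|\le\gamma$ on $\mathcal Z$. We compute a stable function of order at most $Cm$ with error at most $C\gamma$.

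Scale so that $\gamma=1$. If $180m>N$, return the interpolating polynomial. Otherwise solve the semidefinite program of [1], without its parity constraints. That is, find trigonometric polynomials $a,b$ of degree at most $m$ with
$$a\ge1\text{ on }\mathbf T,\qquad|b-fa|\le a\text{ on }\mathcal Z .$$
For $G_*=p/q$, a multiple of $(|q|^2,p\bar q)$ is feasible. The function $g=b/a$ has order at most $2m$, and $\Delta=g-G_*$ satisfies $|\Delta|\le2$ on $\mathcal Z$.

Let $R_*$ be the outer spectral factor of $1+|\Delta|^2$. Its order is at most $3m$. Inequality (2) for $(1/R_*,B\Delta/R_*)\in\mathcal M$ gives $1/V\le|R_*|$.

Theorem 6 applies to $R=R_*/3$, and at each test point
$$P_x[\psi]\ge\psi(x)\ge L_x-\log3\ge L_x/2 .$$
Part (b) gives (L) with $M=Cm$. In part (a), move the mass at each $\lambda$ to the nearest point $y_x$ with $x$ heavy. This at most doubles its distance to every such point, so after scaling the measure we obtain (H) with $M=Cm$. Theorem 5 returns the required function.

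**A second semidefinite program.** Keep $\gamma=1$, and let $G_0$ be the function just computed. Put $f_0=f-G_0$ and $F=G_*-G_0$. Then $F$ is stable of order at most $Cm$. On $\mathcal Z$ we have $|f_0-F|\le1$ and $|F|<C_0$, where $C_0$ is absolute. We may assume $Cm\le N/60$, since otherwise interpolation suffices. Put $\ell=\lceil\log(1/\varepsilon)\rceil$.

For a function $\varphi$ on $\mathbf T$, let $\Gamma_\pm$ be the Hankel matrices $(\hat\varphi(\pm(i+j+1)))_{i,j\ge0}$. Let $\mathcal N(\varphi)$ be the sum of their nuclear norms, a familiar substitute for order [13]. Put $\varphi_\pm(z)=\sum_{j\ge1}\hat\varphi(\pm j)z^j$. Summing a singular value decomposition along antidiagonals gives
$$\|\varphi_+'\|_{H^1}+\|\varphi_-'\|_{H^1}\le\mathcal N(\varphi).\tag{10}$$
Also, $d_x(\varphi)$ is the norm of $\Gamma_-$ applied to the normalized Cauchy kernel at $x$. Thus $d_x(\varphi)\le\|\Gamma_-\|$.

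Choose a set $\mathcal Y$ of $O(N)$ points in $\{\delta_x\ge1/N\}$ such that every $x$ in that region is within $\delta_x/2$ of $\mathcal Y$. For a large absolute constant $C_1$, seek a trigonometric polynomial $\varphi$ of degree at most $2N$ and weights $\xi_{\zeta,k}\ge0$ with
$$\begin{gathered}
\|\Gamma_-\|\le C_1,\qquad\mathcal N(\varphi)\le C_1m\ell,\qquad\sum k\xi_{\zeta,k}\le C_1m,\\
\sum_{\mathcal Z}\big(|\varphi-f_0|-1-\varepsilon\big)_+\le C_1m\ell,\\
d_x(\varphi)^2\le\varepsilon^2+\sum\xi_{\zeta,k}A_{\zeta,k}(x,1)\quad\text{for }x\in\mathcal Y.
\end{gathered}\tag{11}$$
This is a semidefinite program. To show that it is feasible, put
$$\psi=\log^+|F/C_0|,\qquad\varphi_0=\frac{F}{1+|F/(2eC_0)|^{2K}}\quad\text{on }\mathbf T,$$
where $K$ is a large absolute integer multiple of $\ell$. The function $\varphi_0$ is rational of order at most $Cm\ell$ and is bounded by $2eC_0$. Kronecker's theorem gives $\mathcal N(\varphi_0)\le Cm\ell$. By (10), its total variation is also at most $Cm\ell$. Where $\psi\le1$, and so on $\mathcal Z$, we have $|\varphi_0-F|\le\tau:=eC_04^{-K}$.

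Fix $x$ with $\delta_x\ge1/N$. Let $O$ be outer with $|O|=e^{-\psi}$ on $\mathbf T$ and $O(x)>0$. Then $|OF|\le C_0$ and $P_x[|1-O|^2]\le2-2e^{-P_x[\psi]}$. Compare $\varphi_0$ with $OF$ separately on $\{\psi\le1\}$ and $\{\psi>1\}$, and apply Theorem 6(b) to $F/C_0$. This gives
$$d_x(\varphi_0)^2\le2\tau^2+C\min\{1,P_x[\psi]\}\le2\tau^2+C\sum_jA_{\zeta_j,k_j}(x,1),\qquad\sum k_j\le Cm .$$

Let $\varphi$ be the convolution of $\varphi_0$ with the Jackson kernel $\mathcal J$. This kernel is a probability density of degree at most $2N$ with $\int\mathcal J(t)(1+N|t|)\,dt\le C$. Rotation of $\varphi_0$ by an angle $t$ has the following effects:

- It preserves the singular values of $\Gamma_\pm$.
- It increases $d_x$ by at most the factor $1+N|t|$, by comparison of Poisson kernels.
- The sum of the absolute changes on $\mathcal Z$ is at most $1+N|t|$ times the total variation.

Averaging over $t$ shows that $\varphi$ satisfies (11), with constant weights on the pairs $(\zeta_j,k_j)$.

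**Completion of the proof.** Let $\varphi,\xi$ be any solution of (11). Pekarskii's theorem [14] states that a function with derivative in $H^1$ is uniformly approximated in the disk by stable functions of order $j$ to within $C/j$ times the $H^1$ norm of its derivative. By (10), there is a rational $g$ of order at most $Cm\ell/\varepsilon$ with $|g-\varphi|\le\varepsilon$ on $\mathbf T$.

Consider the test points of $g/(C_2\varepsilon)$, where $C_2$ is a large absolute constant. By (3) and $L_x\ge3$, they satisfy
$$L_x\le C\ell,\qquad d_x(\varphi)\ge(C_2-1)\varepsilon .$$
A light point $x$ has $\delta_x>3/N$, so it has a neighbor $x'\in\mathcal Y$. The quantities $d_x$ and $A_{\zeta,k}(x,1)$ change by bounded factors between $x$ and $x'$. For large $C_2$ we get $d_{x'}(\varphi)^2\ge2\varepsilon^2$, and (11) yields
$$\sum\xi_{\zeta,k}A_{\zeta,k}(x,L_x)\ge c\varepsilon^2/\ell .$$
Thus (L) holds with $M=Cm\ell/\varepsilon^2$. For (H), place mass $L_x$ at $y_x$ for each heavy $x$, noting that $K_x(y_x)>1$. By (4), the total mass is at most $Cm\ell^2/\varepsilon\le Cm\ell/\varepsilon^2$.

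By Theorem 5, some stable function of order at most $Cm\ell/\varepsilon^2$ is within $C\varepsilon$ of $\varphi$ on $\mathcal Z$. The constant factor algorithm, applied to the data $\varphi$, computes such a function $G_1$, with larger constants. In particular, $g$ need not be computed.

By (11), $|\varphi-f_0|\le1+2\varepsilon$ at all but $C_1m\ell/\varepsilon$ points of $\mathcal Z$. Patch $G_0+G_1$ at the exceptional points. The result has error at most $1+C\varepsilon$ and order at most $Cm\ell/\varepsilon^2$. Rescaling $\varepsilon$ proves Theorem 1. ∎

### Proof of Theorem 2

A binary choice will be encoded by the cubic
$$\mathcal P_t(y)=y^3-3y+t(3y^2-1)=\tfrac{1-it}2(y+i)^3+\tfrac{1+it}2(y-i)^3 .$$

**Theorem 7** *There is $c_0\in(0,1/10]$ with the following property. Let $0<\mu\le1/12$ and $t\in\mathbf C$. Let $Q$ be analytic on $|y|\le5$, have no zeros there with $\operatorname{Re}y\ge\mu$, and satisfy $|Q-\mathcal P_t|\le c_0\mu^3(1+|t|)$. Then $t$ is within $12\mu$ of $i$ or $-i$.*

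**Proof.** Suppose not. Choose $Z$ with $Z^3=-(1-it)/(1+it)$ and $\arg Z\in[-5\pi/6,-\pi/6]$. Then $|Z|^{\pm3}\le1/(4\mu)$ and $|1-Z|\ge\frac12\max\{1,|Z|\}$. The zero $y_0=i(1+Z)/(1-Z)$ of $\mathcal P_t$ therefore satisfies
$$|y_0|\le4,\qquad\operatorname{Re}y_0\ge\frac{|Z|}{(1+|Z|)^2}\ge\frac{(4\mu)^{1/3}}4\ge2\mu .$$
By the minimum modulus principle, each circle $|y-y_0|=j\mu/4$, $j=1,\dots,4$, contains a point where $|Q|\le|Q(y_0)|$. At these four points $|\mathcal P_t|\le2c_0\mu^3(1+|t|)$. Lagrange interpolation bounds all coefficients of $\mathcal P_t$ by $Cc_0(1+|t|)$. The coefficients include $1$ and $-t$, so this is impossible for small $c_0$. ∎

**Encoding Partition.** Given positive integers $v_1,\dots,v_J$ with $J\ge2$, it is NP-hard to decide whether $\sum\pm v_j=0$ for some signs. Put $d=3J$ and $\mu=1/(24\sum v_j)$. For a rational $\eta\in(0,1/20]$, define
$$y_j=\mu+\frac{x-ij}\eta,\qquad\kappa_j=\Big(v_j\prod_{l\ne j}i(j-l)\Big)^{-1},\qquad
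\frac{a(x)}{b(x)}=\sum_{j=1}^J\kappa_j\frac{3y_j^2-1}{y_j^3-3y_j}.$$
The sum has $d$ simple poles, so $b$ can be taken monic of degree $d$ and coprime to $a$. Let $u$ be the inverse of $a$ modulo $b$, with $\deg u<d$.

For a polynomial $\alpha$ of degree less than $2d$, let $q_\alpha$ be the monic polynomial of degree $d$ congruent to $a\alpha$ modulo $b$. Let $\alpha_0$ consist of the terms of $\alpha$ of degree at most $J-2$. Put $t_j=\kappa_j\alpha_0(ij)$ and $t_*=\max|t_j|$. By Lagrange's formula, the vectors $(t_j)$ arising this way are exactly those with $\sum v_jt_j=0$.

Call $\alpha$ *short* if all coefficients of $\alpha-\alpha_0$ have modulus at most $\eta$. For short $\alpha$ and $|y_j|\le5$,
$$\big|(y_j^3-3y_j)\,q_\alpha/b-\mathcal P_{t_j}(y_j)\big|\le K_0\eta(1+t_*),\tag{12}$$
where $K_0$ is independent of $\eta$ and computable in polynomial time. To see this, note that $q_\alpha/b-1$ is the sum of the principal parts of $\alpha a/b$. With implied constants of the same kind as $K_0$:

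- The coefficients of $\alpha_0$ are $O(t_*)$, by Lagrange's formula.
- Hence $\kappa_j\alpha=t_j+O(\eta(1+t_*))$ at the three poles near $ij$.
- The other poles are at distance at least $1/(2\eta)$ in the variable $y_j$, so they contribute $O(\eta(1+t_*))$.

Multiplication by $y_j^3-3y_j$ gives (12). Fix $\eta$ of polynomial bit length with $3K_0\eta\le c_0\mu^3$. Two facts follow.

(Y) *If the instance is solvable, there is $\alpha$ of degree at most $J-2$, with $t_*=1$, such that all zeros of $q_\alpha$ satisfy $\operatorname{Re}x\le-\eta\mu/2$ and $|x|\le J+1$.*

Take $t_j=\pm i$ according to the solution. Then $\mathcal P_{t_j}=(y_j\pm i)^3$. By (12) and Rouché's theorem, each of the $J$ disks $|y_j\pm i|<\mu/2$ contains three zeros.

(N) *If $\alpha$ is short and $q_\alpha$ has no zeros in $\operatorname{Re}x\ge0$, the instance is solvable.*

Theorem 7, applied at an index with $|t_j|=t_*$, gives $t_*\le2$. It then applies at every index. The resulting signs satisfy $|\sum\pm v_j|\le12\mu\sum v_j=1/2$, so this integer is zero.

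**One copy near the unit circle.** Use the variable $w=1/z$, in which stable poles satisfy $|w|<1$. Substitute $x=(w-1)/\tau$, where $\tau>0$ is a small rational number to be chosen last. Below, $K$ denotes numbers independent of $\tau$ and computable in polynomial time. Put $F(w)=u(x)/b(x)$ and $\nu=2d-J+2$.

Let $\hat F=p(x)/q(x)$, with $q$ monic of degree $d$ and $\deg p<d$. Then $q=q_\alpha$ for $\alpha=uq-pb$. Conversely, every $\alpha$ of degree less than $2d$ arises this way. We have
$$F-\hat F=\tau^{2d}\alpha(x)/\Pi(w),$$
where $\Pi=\tau^{2d}bq$ is monic in $w$. If the zeros of $q$ are stable and $\tau$ is small, then $1\le|\Pi|\le5^{2d}$ on $|w|=3$.

For a solvable instance and $\tau<\eta\mu/(J+1)^2$, fact (Y) gives a stable $\hat F$ with
$$|F-\hat F|\le K\tau^\nu\quad\text{on }|w|=3.\tag{13}$$
Conversely, suppose a stable $\hat F$, strictly proper in $w$ and of order at most $d$, satisfies (13). Pad its numerator and denominator with powers of $w$ so that the denominator has degree $d$. Cauchy's estimate on $|x|=1/\tau$ bounds every coefficient of $\alpha-\alpha_0$ by $5^{2d}K\tau$. For small $\tau$, fact (N) shows that the instance is solvable.

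**Many copies.** Put
$$S=(6J)^{\lceil1/(1-\beta)\rceil},\qquad m=2Sd,\qquad n=m^k .$$
Then $m^\beta\le S$ and $n\ge3m$. The points $\zeta_l=(S+il)/(S-il)$, $l=1,\dots,S$, and their conjugates lie on $\mathbf T$ at mutual distances at least $1/S$. Let $h$ consist of the first $N$ coefficients, in powers of $1/w$, of
$$H(w)=\sum_{l=1}^S\Big(F(w/\zeta_l)+\overline{F(\bar w/\zeta_l)}\Big).$$
These coefficients are real and rational.

If the instance is solvable, replace $F$ by $\hat F$ in this sum. The resulting $G$ is real and stable, of order at most $m$. By (13), Cauchy's estimate and (1), it has $\|h-[G]\|\le\gamma:=K_1\tau^\nu$. Here $K_1$ is independent of $\tau$ and computable in polynomial time. This is case (a).

Now suppose (b) fails. Then a real stable $G$ of order less than $m+2S$ has $\max_t|h_t-g_t|\le K\tau^\nu$. Among the $2S$ disjoint open disks of radius $1/(2S)$ around the points $\zeta_l,\bar\zeta_l$, one contains at most $d$ poles of $G$. By symmetry we may take its center to be $\zeta_l$.

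Write $H-G$ over a monic denominator of degree at most $3m\le n$, with all zeros in $|w|\le2$. Its numerator is determined by this denominator and the numbers $h_t-g_t$, $t\le n$. The coefficients of the numerator are therefore bounded by $K\tau^\nu$.

Choose a circle around $\zeta_l$, of radius in $[1/(4S),1/(2S))$, at distance at least $1/(16Sn)$ from all poles of $G$. For small $\tau$, the poles of $H$ are at least that far from it as well. Thus $|H-G|\le K\tau^\nu$ on this circle.

The Cauchy integral over the circle extracts the enclosed principal parts. Their sum is $F(w/\zeta_l)-\hat F(w/\zeta_l)$, where $\hat F$ is stable, strictly proper and of order at most $d$. The integral gives (13), so the instance is solvable.

Every smallness requirement on $\tau$ has the form $\tau\le1/K$. Hence $\tau$, $h$ and $\gamma$ have polynomial bit length and can be computed in polynomial time. This proves Theorem 2. ∎
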